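# Multi-Bit `ASkewSGD` Can Unlearn: Lower Bounds on Fine Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

`ASkewSGD` trains quantized models by constraining each weight to shrinking intervals around the quantization levels. Its known guarantees concern stationarity. We show that they cannot in general be upgraded to guarantees on the loss, even for convex problems with arbitrarily many bits.

Consider single-sample logistic regression on any data set with $\pm1$ features whose signed examples have a nonsingular covariance. We fix the weight range and the skewing parameters, let $\Delta$ be the grid spacing, and draw the stepsizes uniformly from $[\gamma/2,\gamma]$ with $\gamma$ small. Annealed `ASkewSGD` then satisfies $\limsup_k\mathbb E\|\mathbf w^{(k)}\|^2=\mathcal O(\gamma+\Delta/\gamma)$. On a fine grid it therefore erases the model, even when started at the optimum.

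For deterministic stepsizes and a random initialization, we identify the limit of the algorithm as the number of bits grows. If the logistic loss is coercive, this limit converges to zero under annealing and non-increasing Robbins–Monro stepsizes. For a scalar least-squares problem in the same limit, the best excess loss of the randomized iterate after $T$ iterations, over all fixed batch sizes and small non-increasing stepsizes, is $\Theta(1/\log^2T)$.

## Contributions

- We prove a non-asymptotic unlearning bound for logistic regression with $\pm1$ features and randomized stepsizes, at every bit width (Theorem 1).
- We derive the fine-grid limit for our two test problems with deterministic stepsizes (Theorem 2). In the coercive logistic case, it unlearns however slowly the constraints are annealed (Theorem 3).
- We prove matching logarithmic bounds for a fixed batch size in this limit (Theorem 4).

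## 1 Background

Quantization-aware training seeks a point of a finite grid $\mathcal Q\subset\mathbb R^d$ with a small loss $\ell$. The report of Wong [1] sets the aim of reaching a grid point that lies near a continuous optimum and performs comparably. It studies the `ASkewSGD` algorithm of Leconte et al. [2] for this purpose, and leaves the multi-bit assessment unfinished.

Additional bits should make this aim easy, since a fine grid has points close to every minimizer in its range.

**Goal.** Decide whether the excess loss of `ASkewSGD` on smooth convex problems vanishes as the grid is refined, and how much mini-batching can help.

## 2 Existing Works

### 2.1 Error Floors of Rounding Methods

Li et al. [3] proved that the averaged iterates of stochastic rounding and of `BinaryConnect` reach an excess loss of $\mathcal O(\Delta)$ on convex problems, under standard boundedness and smoothness assumptions. Their floors vanish with the spacing. We know of no earlier analysis of `ASkewSGD` as $\Delta\to0$.

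### 2.2 Sign-Based Methods

Methods that use only the sign of the gradient can be biased by asymmetric noise [4], and large batches remove that bias [5]. The bias found here also comes from asymmetry. However, `ASkewSGD` keeps the gradient magnitudes, and a large batch can stall it for an exponentially long time.

### 2.3 Positions within a Grid Cell

Diamond and Vladimirov [6] proved asymptotic independence and uniformity of round-off errors for finely discretized maps. Xu et al. [7] use uniform positions within cells as an idealized model of straight-through training. Theorem 2 builds on the same idea. In our setting these positions decide which updates take place, so they change the limiting trajectory itself.

## 3 The `ASkewSGD` Algorithm

We use the $b$-bit levels $\Delta\{-2^{b-1},\dots,2^{b-1}-1\}$ in each coordinate. With $R=2^{b-1}\Delta$, their convex hull is $\mathcal H=[-R,R-\Delta]$.

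Let $P(w)=(w-q)(q+\Delta-w)$ between adjacent levels $q$ and $q+\Delta$, and let $P(w)=\mathrm d(w,\mathcal H)$ outside $\mathcal H$. The constraint on each coordinate is
$$\psi(w):=\varepsilon^\nu-P(w)^\nu\ge0,\qquad \varepsilon=(1-\theta^2)\Delta^2/4,\qquad 0<\theta<1 .$$
The choice $\nu=1$ is that of [1], and $\nu=2$ is that of [2] with the tolerance reparametrized. Our results hold for both. The number $\theta$ is the infeasible fraction of each cell. We always take $\varepsilon_k$ deterministic and non-increasing, so $\theta_k$ is non-decreasing. *Annealing* means $\theta_k\to1$.

**Definition 1 (Phase and Gate).** *The phase of $w$ is $\phi(w)=w/\Delta-1/2 \bmod 1$, taken in $\mathbb T=[-1/2,1/2)$. Midpoints between levels have phase zero. The gate $s(w)$ is $0$ if $\psi(w)>0$, and is $\operatorname{sgn}\psi'(w)$ otherwise. In the latter case the skewing speed is $u(w)=\alpha|\psi(w)/\psi'(w)|$. At midpoints we set $s=1$ and $u=\infty$.*

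The following is the update of [1, 2], which is based on the velocity constraints of Muehlebach and Jordan [8]. The parameters $\alpha,M_c>0$ are fixed throughout.

> **Algorithm 1: `ASkewSGD`**
>
> For $k=0,1,\dots$:
> 1. Draw an independent sample $\xi_k$ and put $\mathbf a=-\widehat\nabla\ell(\mathbf w^{(k)};\xi_k)$.
> 2. For each $i$, evaluate $s$ and $u$ at $w_i^{(k)}$ with tolerance $\varepsilon_k$. If $s=0$ or $sa_i\ge u$, *accept* and set $v_i=a_i$. Otherwise *reject* and set $v_i=s\min\{u,M_c\}$.
> 3. Set $\mathbf w^{(k+1)}=\mathbf w^{(k)}+\gamma_k\mathbf v$.

In $\mathcal H$ we have $P=\Delta^2(1/4-\phi^2)$. Hence $s=\operatorname{sgn}(\phi)\mathbf 1\{|\phi|\le\theta/2\}$ and $u=\alpha\Delta\kappa_\theta(|\phi|)$, where for $0<x\le\theta/2$,
$$\kappa_\theta(x)=\frac{(1/4-x^2)^\nu-(1/4-\theta^2/4)^\nu}{2\nu x(1/4-x^2)^{\nu-1}}\le\frac{\theta^2/4-x^2}{2x}\le\frac{\theta/2-x}{2x}.\tag{1}$$

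## 4 Existing Convergence Analysis

Fix the grid and the tolerance. Leconte et al. [2] prove almost sure convergence to the Karush–Kuhn–Tucker set for sufficiently smooth finite sums and Robbins–Monro stepsizes, meaning $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

Wong [1] states such results with less differentiability. Theorem 5 there concerns an iterate sampled with probability proportional to its stepsize, and Theorem 6 concerns the last iterate. The small-bias finite-time bound of [1, Theorem 3] uses stepsizes of order at most $\Delta$, which confine every weight to the neighborhood of one level.

**Remark.** Every connected component of the feasible set contains a stationary point, so these statements do not say which grid point is selected. Our results concern that selection and are compatible with them.

## 5 Our Work

We study two problems whose oracles have the form $\mathbf a(\mathbf w,\xi)=r(\mathbf w,\xi)\,\mathbf z(\xi)$, with $r$ scalar and $\mathbf z\in\{\pm1\}^d$. Write $\sigma(t)=1/(1+e^{-t})$.

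**Definition 2 (Test Problems).**

**(L)** *Logistic regression with batch size one. The signed examples (label times feature vector) are $\mathbf z^1,\dots,\mathbf z^N\in\{\pm1\}^d$, and*
$$\ell(\mathbf w)=\frac1N\sum_j\log(1+e^{-\mathbf w^\top\mathbf z^j}).$$
*The sample $\xi=\mathbf z$ is a uniformly chosen example, and $r=\sigma(-\mathbf w^\top\mathbf z)$.*

**(M)** *Mean estimation with batch size $B$. Here $d=1$ and $\ell(w)=\frac12\mathbb E(w-Y)^2$, with $Y$ exponential of mean $1$. The sample $\xi$ is the average of $B$ independent copies of $Y$, and $z=1$, $r=\xi-w$.*

Both oracles are unbiased with bounded variance. Define
$$m(\mathbf w)=\mathbb E|r|,\qquad h_i(\mathbf w)=\tfrac12\big(\mathbb Ea_i-m(\mathbf w)\,\mathbb E\operatorname{sgn}a_i\big)=\tfrac12\operatorname{Cov}(|a_i|,\operatorname{sgn}a_i).$$
The function $m$ is $\sqrt d$-Lipschitz in both problems. Constants $c,C>0$ may change from line to line.

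**Idea.** A step much longer than $\Delta$ lands at a nearly uniform phase. For $\theta$ near $1$, the new gate is almost a fair coin, and the weight then waits for a sample pointing in that direction. Left and right steps become equally frequent, whatever the data. The resulting drift is $\mathbf h$, in place of $-\nabla\ell$.

**Lemma 1 (Rejection Preserves the Gate).** *Suppose $s(w)\neq0$, and consider a rejected update with stepsize at most $\gamma$.*

*(a) If $w\in\mathcal H$ and $|\phi(w)|>\alpha\gamma/2$, then $\gamma u\le\Delta/2$, the gate is unchanged, and $|\phi|$ does not decrease.*

*(b) If $w\notin\mathcal H$ and $\alpha\gamma\le1$, then $u\le\alpha\,\mathrm d(w,\mathcal H)$ and the gate is unchanged.*

*Proof.* In (a), inequality (1) gives $\gamma u\le\Delta(\theta/2-|\phi|)$. In (b), we have $u\le\alpha(P-\varepsilon)$. In both cases the coordinate moves toward the feasible set by no more than its distance to that set. Decreasing $\varepsilon$ afterwards does not alter a nonzero gate. □

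**Lemma 2 (The Logistic Drift Points Inward).** *Consider (L).*

*(a) If $\operatorname{Cov}(\mathbf z)$ is nonsingular, then on each bounded set $\langle\mathbf w,\mathbf h(\mathbf w)\rangle\le-c\|\mathbf w\|^2$.*

*(b) If $\ell$ is coercive and $\delta>0$, then $\langle\mathbf w,\mathbf h(\mathbf w)\rangle\le-c_\delta\|\mathbf w\|$ for $\|\mathbf w\|\ge\delta$, with $c_\delta>0$.*

*Under either hypothesis, each $z_i$ takes each sign with probability at least $1/N$.*

*Proof.* Here $h_i=\frac12\operatorname{Cov}(r,z_i)$ and $r=1-\sigma(\mathbf w^\top\mathbf z)$. With $t_j=\mathbf w^\top\mathbf z^j$,
$$\langle\mathbf w,\mathbf h(\mathbf w)\rangle=-\frac1{4N^2}\sum_{j,l}\big(\sigma(t_j)-\sigma(t_l)\big)(t_j-t_l).$$
Every summand is nonnegative. Part (a) follows because $\sigma'$ is bounded below on bounded sets.

If $\ell$ is coercive, every nonzero $\mathbf w$ has a negative margin $t_j$. Applying this to $\pm\mathbf w$ and using compactness gives $\max_jt_j\ge c\|\mathbf w\|$ and $\min_jt_j\le-c\|\mathbf w\|$. Keeping this pair in the sum proves (b).

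Finally, a constant coordinate $z_i$ would contradict either hypothesis. □

### 5.1 Unlearning at a Finite Bit Width

**Theorem 1 (Finite-Time Unlearning with Randomized Stepsizes).** *Consider (L) with $\operatorname{Cov}(\mathbf z)$ nonsingular, and fix $R$. There are $c,C,\bar\gamma>0$, depending only on the data, $R$, $\alpha$ and $M_c$, with the following property. Let $b\ge1$, $0<\gamma\le\bar\gamma$ and $\mathbf w^{(0)}\in\mathcal H^d$. Draw the stepsizes independently and uniformly from $[\gamma/2,\gamma]$. Then for all $k\ge j\ge0$,*
$$\mathbb E\|\mathbf w^{(k)}\|^2\le C\left(e^{-c\gamma(k-j)}+\gamma+\frac\Delta\gamma+\frac{\varepsilon_j}{\Delta^2}\right).$$

*Proof.* Put $M=\max\{1,M_c\}$ and take $\bar\gamma\le\min\{1,1/\alpha\}$. All speeds are at most $M$, and a coordinate at distance at least $\varepsilon_0$ from $\mathcal H$ cannot move outward. Thus every coordinate stays within $\varepsilon_0+M\gamma$ of $\mathcal H$. Since $\varepsilon_0\le R^2$, the iterates lie in a box independent of $b$ and $\gamma$. On that box $r\ge r_0$ for some $r_0\in(0,1)$.

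If $\Delta>r_0\gamma$, the claim follows from boundedness. Assume $\Delta\le r_0\gamma$, so that distances to $\mathcal H$ are at most $2M\gamma$. Reduce $\bar\gamma$ so that $2\alpha M\bar\gamma\le r_0$. Consider times $k\ge j$, write $\mathbf s^{(k)}$ for the vector of gates, and put
$$\eta=\gamma+\Delta/\gamma+\varepsilon_j/\Delta^2 .$$
Note that $1-\theta_k\le4\eta$.

*Step 1: regular coordinates.* Call a coordinate regular if its gate is nonzero and its distance to every midpoint exceeds $\alpha\gamma\Delta/2$. By Lemma 1, it then has $u\le\min\{r_0,C\eta\}$. It is therefore accepted exactly when $z_i=s_i^{(k)}$. If rejected, it remains regular with the same gate.

*Step 2: long updates.* Call an update long if $s_i^{(k)}z_i\ge0$. This has conditional probability at least $1/N$. A long update is either accepted, or rejected with $u>r_0$. In both cases $|v_i|\ge\min\{r_0,M_c\}$.

The velocity does not depend on $\gamma_k$. Given the past and the sample, a long update therefore lands uniformly on an interval of length at least $c\gamma$.

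Irregular points occupy a fraction at most $C\eta$ of each cell, and a total length at most $\Delta$ outside $\mathcal H$. The gate integrates to zero over each complete cell. At a landing point $w'\notin\mathcal H$ we have $w's(w')\le0$, and so $w_i^{(k)}s(w')\le M\gamma$. Conditionally on the past and on a sample giving a long update, we obtain
$$\mathbb P(i\text{ is irregular at }k+1)\le C\eta,\qquad w_i^{(k)}\,\mathbb Es_i^{(k+1)}\le C\eta.\tag{2}$$

The probability $\beta_k$ that coordinate $i$ is irregular thus satisfies $\beta_{k+1}\le(1-1/N)\beta_k+C\eta$. Hence
$$\beta_k\le(1-1/N)^{k-j}+C\eta.\tag{3}$$

*Step 3: a corrected Lyapunov function.* Following the perturbed test function method [9], set
$$L_k=\tfrac12\|\mathbf w^{(k)}\|^2+\tfrac{3\gamma}4\,m(\mathbf w^{(k)})\langle\mathbf w^{(k)},\mathbf s^{(k)}\rangle .$$
Suppose all coordinates are regular at time $k$. Condition on the past and omit the index $k$. Since $z_i\mathbf 1\{z_i=s_i\}=(z_i+s_i)/2$, Step 1 and (2) give
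$$\mathbb Ev_i=\tfrac12\mathbb E[rz_i]+\tfrac12ms_i+\mathcal O(\eta),$$
$$w_i\,\mathbb E[s_i^{(k+1)}-s_i]\le-\tfrac12w_i(\mathbb Ez_i+s_i)+C\eta .$$
The mean stepsize is $3\gamma/4$, so the terms containing $s_i$ cancel in the increment of $L_k$. The quadratic remainder and the change of $m(\mathbf w)\mathbf w$ contribute $\mathcal O(\gamma^2)$. Therefore
$$\mathbb E[L_{k+1}-L_k\mid\text{past}]\le\tfrac{3\gamma}4\langle\mathbf w,\mathbf h(\mathbf w)\rangle+C\gamma\eta .$$

With or without regularity, $|L_{k+1}-L_k|\le C\gamma$ and $|L_k-\frac12\|\mathbf w^{(k)}\|^2|\le C\gamma$. Lemma 2(a) and (3) now yield
$$\mathbb EL_{k+1}\le(1-c\gamma)\mathbb EL_k+C\gamma\big(\eta+(1-1/N)^{k-j}\big).$$
Iterating from time $j$ proves the theorem. □

**Corollary 1 (An Error Floor That More Bits Do Not Remove).** *In Theorem 1, let $\varepsilon_k\to0$, and let $\mathbf q^{(k)}$ be a grid point nearest to $\mathbf w^{(k)}$. Then*
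$$\limsup_{k\to\infty}\mathbb E\,|\ell(\mathbf q^{(k)})-\log2|\le C\sqrt{\gamma+\Delta/\gamma}.$$
*For $\gamma=\sqrt\Delta$ and large $b$, the right side is $\mathcal O(2^{-b/4})$.*

*Proof.* The origin is a grid point, so $\|\mathbf q^{(k)}\|\le2\|\mathbf w^{(k)}\|$. Also $\ell$ is $\sqrt d$-Lipschitz and $\ell(\mathbf 0)=\log2$. Let $k\to\infty$ and then $j\to\infty$ in Theorem 1. □

**Significance.** The value $\log2$ is the loss of predicting a fair coin. The optimal loss can be arbitrarily small when $R$ is large: take every sign vector once and add many copies of $(1,\dots,1)$.

**Implications.** If $M\gamma<\theta_0\Delta/2$, no coordinate ever crosses a midpoint, which is the confinement mechanism of [1]. If $\Delta\ll\gamma\ll1$, the model is erased. More precisely, a limiting expected loss below $\log2-\delta$ requires $\gamma\le C_\delta\Delta$ or $\gamma\ge c_\delta$. Among small stepsizes, the scale $\gamma=\mathcal O(\Delta)$ therefore cannot be enlarged beyond a constant factor without losing the model.

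### 5.2 The Fine-Grid Limit with Deterministic Stepsizes

From now on the stepsizes are deterministic, positive and non-increasing. The initialization $\mathbf w^{(0)}$ is bounded, has a density, and is independent of the samples. The notation $b\to\infty$ means $\Delta\to0$ and $R\to\infty$, with the sequences $(\gamma_k)$ and $(\theta_k)$ fixed.

**Definition 3 (Gated Process).** *Let $\mathbf W_0=\mathbf w^{(0)}$. Let $\boldsymbol\Phi_0$ be uniform on $\mathbb T^d$ and $U_0,U_1,\dots$ uniform on $\mathbb T$, independent of each other, of $\mathbf W_0$ and of the samples. Put*
$$S_{k,i}=\operatorname{sgn}(\Phi_{k,i})\mathbf 1\{|\Phi_{k,i}|\le\theta_k/2\},\qquad r_k=r(\mathbf W_k,\xi_k),\qquad\mathbf z_k=\mathbf z(\xi_k).$$
*Coordinate $i$ is accepted when $S_{k,i}r_kz_{k,i}\ge0$. With phases added modulo one,*
$$(W_{k+1,i},\Phi_{k+1,i})=\begin{cases}(W_{k,i}+\gamma_kr_kz_{k,i},\ \Phi_{k,i}+z_{k,i}U_k)&\text{if accepted},\\(W_{k,i},\ \Phi_{k,i}+\alpha\gamma_kS_{k,i}\kappa_{\theta_k}(|\Phi_{k,i}|))&\text{otherwise.}\end{cases}$$

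#### 5.2.1 Convergence to the Gated Process

In (L), the only continuous randomness is the initialization. We must show that it makes arbitrarily many successive step lengths asymptotically independent modulo $\Delta$.

Fix a *pattern* $A=(A_0,\dots,A_{T-1})$ of subsets of $[d]$, and let $I=\{k:A_k\ne\emptyset\}$. Define the skeleton
$$\mathbf x_0=\mathbf w^{(0)},\qquad\rho_k=r(\mathbf x_k,\xi_k),\qquad\mathbf x_{k+1}=\mathbf x_k+\gamma_k\rho_k\,\mathbf 1_{A_k}\odot\mathbf z_k .$$

We use the theorem of Ax [10]: *if analytic functions $f_1,\dots,f_n$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.* Distinguishing sigmoids by their poles is an idea used by Fefferman [11].

**Lemma 3 (Independence of the Step Lengths).** *In (L), fix the samples and the pattern. As functions of $\mathbf x_0$, the constant $1$, the $d$ coordinates of $\mathbf x_0$, and the $\rho_k$ with $k\in I$ are linearly independent over $\mathbb R$.*

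*Proof.* Delete the times outside $I$. Restrict to the line $\mathbf x_0=\tau\mathbf p$ with $\mathbf p=(1,2,\dots,2^{d-1})$. The map $\mathbf z\mapsto\mathbf p^\top\mathbf z$ is injective and nonzero on sign vectors.

It suffices to prove that $1,\tau,\rho_0,\dots,\rho_k$ are independent on this line. Indeed, the coefficients of the $\rho_j$ in any relation on $\mathbb R^d$ then vanish, and so do the remaining ones.

Assume inductively that $1,\tau,\rho_0,\dots,\rho_{k-1}$ are independent. For $j\le k$ we have $\rho_j=1/(1+e^{t_j})$, where
$$t_j=(\mathbf p^\top\mathbf z_j)\tau+\sum_{l<j}\gamma_l\langle\mathbf 1_{A_l}\odot\mathbf z_l,\mathbf z_j\rangle\rho_l .$$
Each $t_j$ is nonzero. Moreover $t_j\ne\pm t_l$ for $l<j$. Otherwise the coefficient of $\tau$ forces $\mathbf z_j=\pm\mathbf z_l$, and then $\rho_l$ has coefficient $\pm\gamma_l|A_l|\ne0$ in $t_j$ and coefficient zero in $t_l$.

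Let $f_1,\dots,f_n$ be a basis of the additive group generated by $t_0,\dots,t_k$. Write $t_j=\mathbf n_j^\top\mathbf f$ with $\mathbf n_j\in\mathbb Z^n$. The $f_i$ lie in the span of $\tau,\rho_0,\dots,\rho_{k-1}$, which contains no nonzero constant. Ax's theorem therefore applies.

Put $Y_i=e^{f_i}$. Then $\rho_j=1/(1+\mathbf Y^{\mathbf n_j})$, so $\mathbb C(\mathbf f,\mathbf Y)\subset\mathbb C(\tau,\mathbf Y)$. It follows that $\tau,Y_1,\dots,Y_n$ are algebraically independent.

A relation $c+c'\tau+\sum_jc_j\rho_j=0$ is thus an identity of rational functions, and $c'=0$. Choose $\mathbf g\in\mathbb Z^n$ such that the numbers $|\mathbf g^\top\mathbf n_j|$ are nonzero and distinct, and substitute $Y_i=y^{g_i}$. If some $c_j\ne0$, let $D$ be the largest $|\mathbf g^\top\mathbf n_j|$ among those indices. Exactly one term has a pole at $y=e^{\mathrm i\pi/D}$, which is impossible. Hence all coefficients vanish. □

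**Theorem 2 (Fine-Grid Limit).** *For (L) and (M), and for every $T$, the vector $(\mathbf w^{(0)},\dots,\mathbf w^{(T)})$ converges in distribution to $(\mathbf W_0,\dots,\mathbf W_T)$ as $b\to\infty$.*

*Proof.* We may work on the infinite grid $\Delta\mathbb Z$. Convergence there gives tightness, so the probability of reaching the edge of $\mathcal H$ by time $T$ tends to zero.

*Step 1: equidistribution.* Fix a pattern $A$. Let $\omega=(\mathbf w^{(0)},\xi_0,\dots,\xi_{T-1})$ and $\mathbf G(\omega)=(\mathbf x_0,(\gamma_k\rho_k)_{k\in I})$. For every nonzero integer vector $\mathbf n$, the variable $\mathbf n^\top\mathbf G$ has a density:

- In (L), given the samples, it is a nonconstant analytic function of $\mathbf x_0$ by Lemma 3. Its gradient is therefore nonzero almost everywhere.
- In (M), it is a nonzero multiple of $x_0$, or a nonzero multiple of some $\xi_k$ plus a function of earlier variables.

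The Riemann–Lebesgue lemma gives $\mathbb E[f(\omega)e^{2\pi\mathrm i\,\mathbf n^\top\mathbf G/\Delta}]\to0$ for bounded measurable $f$. Hence
$$(\omega,\ \mathbf G/\Delta\bmod1)\Rightarrow(\omega,\boldsymbol\Omega),$$
where $\boldsymbol\Omega=(\boldsymbol\Omega_*,(\Omega_k)_{k\in I})$ is uniform and independent of $\omega$.

*Step 2: forced iterates.* Starting at $\mathbf w^{(0)}$, define $\mathbf y_k$ by taking the gradient step on $A_k$ and the skewing step elsewhere. The skewing step is taken to be zero when the gate is zero. Write $\mathbf y_k=\mathbf x_k+\Delta\mathbf e_k$, let $\boldsymbol\varphi_k$ be its phases, and put
$$\eta_k=\gamma_k\big(r(\mathbf x_k+\Delta\mathbf e_k,\xi_k)-r(\mathbf x_k,\xi_k)\big)/\Delta .$$
With $\mathbf G/\Delta\bmod 1$ in the role of $\boldsymbol\Omega$, we have $\mathbf e_0=\mathbf 0$, $\boldsymbol\varphi_0=\boldsymbol\Omega_*-\frac12\mathbf 1$, and the following exact recursion.

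- For $i\in A_k$, add $z_{k,i}\eta_k$ to $e_{k,i}$ and $z_{k,i}(\Omega_k+\eta_k)$ to $\varphi_{k,i}$.
- For $i\notin A_k$, add $\gamma_ks\min\{\alpha\kappa_{\theta_k}(|\varphi_{k,i}|),M_c/\Delta\}$ to both, where $s$ is the gate of $\varphi_{k,i}$.

Extend this recursion to $\Delta=0$ by dropping the clipping and setting $\eta_k=\gamma_k\nabla r(\mathbf x_k,\xi_k)^\top\mathbf e_k$.

Take $\Delta=0$ and $\boldsymbol\Omega$ uniform. Each $\eta_k$ depends only on $\omega$, $\boldsymbol\Omega_*$ and earlier $\Omega_j$. The variables $U_k=\Omega_k+\eta_k$, $k\in I$, are therefore independent, uniform, and independent of $(\omega,\boldsymbol\varphi_0)$. So the phases follow Definition 3 with the pattern forced to be $A$.

By induction, every $\varphi_{k,i}$ has an atomless law. An accepted phase is uniform, and the skewing map is countable-to-one, being piecewise a nonconstant rational function modulo one. Almost surely, then, no $\varphi_{k,i}$ equals $0$ or $\pm\theta_k/2$. Also, almost surely no $\rho_k$ vanishes.

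*Step 3: passage to the limit.* At such points the recursion is jointly continuous in $(\Delta,\omega,\boldsymbol\Omega)$ at $\Delta=0$. Let $\chi_A$ indicate that the acceptance rule, evaluated along the forced iterates, selects exactly $A$. It is locally constant at these points, because the gates are locally constant and the thresholds $\alpha\Delta\kappa_{\theta_k}$ tend to zero.

For bounded continuous $f$, the continuous mapping theorem applied to $f(\mathbf y_0,\dots,\mathbf y_T)\chi_A$ gives
$$\mathbb E[f(\mathbf w^{(0)},\dots,\mathbf w^{(T)});\text{ pattern }A]\to\mathbb E[f(\mathbf W_0,\dots,\mathbf W_T);\text{ pattern }A].$$
Summing over the finitely many patterns completes the proof. □

#### 5.2.2 Unlearning with Robbins–Monro Stepsizes

Let $\mathbb E_k$ denote expectation given the past of the gated process at time $k$. Define
$$O_{k,i}=\{|\Phi_{k,i}|\le\alpha\gamma_k/2\},\qquad o_k=\sum_i\mathbb P(O_{k,i}),\qquad F_k=\#\{i:S_{k,i}=0\}.$$
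Definition 3 and inequality (1) give two facts.

**(P1)** After acceptance, the new phase is uniform given the past and the sample. The past and the sample also determine $\mathbf W_{k+1}$.

**(P2)** After rejection outside $O_{k,i}$, the gate is unchanged and $O_{k+1,i}$ does not occur.

**Lemma 4 (Drift of the Gated Process).** *With oracle moments evaluated at $\mathbf W_k$,*
$$\mathbb E_k[W_{k+1,i}-W_{k,i}]=\gamma_k\big[(1-\tfrac12|S_{k,i}|)\,\mathbb Ea_i+\tfrac12S_{k,i}m\big],\tag{4}$$
$$\big|\mathbb E_k[S_{k+1,i}-S_{k,i}]+\tfrac12S_{k,i}+\tfrac12|S_{k,i}|\,\mathbb E\operatorname{sgn}a_i\big|\le2\cdot\mathbf 1_{O_{k,i}}.\tag{5}$$
*Let $V$ have a bounded Lipschitz gradient, and put $L_k=V(\mathbf W_k)+\gamma_km(\mathbf W_k)\langle\nabla V(\mathbf W_k),\mathbf S_k\rangle$. On the event $\mathbb E_kr_k^2\le17$,*
$$\mathbb E_k[L_{k+1}-L_k]\le\gamma_k\langle\nabla V,\mathbf h\rangle+C\gamma_k\Big(\|\nabla V\|F_k+\sum_i\mathbf 1_{O_{k,i}}+\gamma_k\Big)+C(\gamma_k-\gamma_{k+1}).\tag{6}$$
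*Here $C$ depends only on $d$, an upper bound for $\gamma_0$, and the two bounds on $\nabla V$.*

*Proof.* For a gate $S=\pm1$, the displacement is $\gamma_k(a_i+S|a_i|)/2$. For $S=0$ it is $\gamma_ka_i$. This proves (4).

For $S=\pm1$, acceptance has probability $(1+S\,\mathbb E\operatorname{sgn}a_i)/2$. After any acceptance the new gate has mean zero by (P1). Together with (P2), this proves (5).

Adding the two relations gives, up to an error of at most $2\gamma_km\mathbf 1_{O_{k,i}}$,
$$\mathbb E_k\big[W_{k+1,i}-W_{k,i}+\gamma_km(S_{k+1,i}-S_{k,i})\big]=\gamma_k\big[|S_{k,i}|h_i+(1-|S_{k,i}|)\mathbb Ea_i\big].$$
Multiply by $\partial_iV(\mathbf W_k)$ and sum over $i$. The Taylor remainder of $V$ and the change of $m\nabla V$ cost $C\gamma_k^2$ in conditional expectation. The change of stepsize costs $C(\gamma_k-\gamma_{k+1})$. This proves (6). □

**Theorem 3 (Asymptotic Unlearning).** *Consider (L) with a coercive loss, under the standing conditions of Section 5.2. Suppose the stepsizes are Robbins–Monro and $\theta_k\to1$. Then $\mathbf W_k\to\mathbf 0$ almost surely. Consequently, for every $\delta>0$,*
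$$\lim_{k\to\infty}\ \limsup_{b\to\infty}\ \mathbb P(\|\mathbf w^{(k)}\|\ge\delta)=0 .$$

*Proof.* Fix $\delta>0$. Let $V(\mathbf w)=H(\|\mathbf w\|)$, where $H\ge0$ is smooth and convex, vanishes exactly on $[0,\delta]$, and has bounded first and second derivatives. Put $\Lambda_k=\|\nabla V(\mathbf W_k)\|$. Lemma 2(b) gives $\langle\nabla V,\mathbf h\rangle\le-c_\delta\Lambda_k$. Since $0<r<1$, inequality (6) always applies.

Each coordinate is accepted with conditional probability at least $1/N$. By (P1) and (P2),
$$o_{k+1}\le(1-1/N)o_k+d\alpha\gamma_{k+1}.$$
Multiplying by $\gamma_{k+1}\le\gamma_k$ and summing shows that $\sum\gamma_ko_k<\infty$.

A zero gate at time $k+1$ requires acceptance at time $k$ or the event $O_{k,i}$. Hence (P1) gives
$$\mathbb E[\Lambda_{k+1}F_{k+1}]\le d(1-\theta_{k+1})\mathbb E\Lambda_{k+1}+Co_k .$$
Take expectations in (6). For large $k$, the term containing $1-\theta_k$ is absorbed by the negative drift. Since $L_k$ is bounded below, summation yields $\sum\gamma_k\mathbb E\Lambda_k<\infty$.

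All positive terms on the right of (6) now have summable expectations. The almost-supermartingale theorem [12] shows that $L_k$, and hence $V(\mathbf W_k)$, converges almost surely. A positive limit would keep $\Lambda_k$ away from zero, contradicting $\sum\gamma_k\Lambda_k<\infty$.

Thus $\limsup\|\mathbf W_k\|\le\delta$ almost surely, for every $\delta>0$. The last assertion follows from Theorem 2. □

**Significance.** These instances satisfy all seven assumptions of [1] at once. The initialization may be concentrated arbitrarily close to the minimizer, and the annealing may be arbitrarily slow.

#### 5.2.3 The Exact Rate with Mini-Batches

We turn to (M), with $w^{(0)}$ uniform on $[3,4]$. As in [1, Theorem 5], output the iterate with an independent index $\tau_T\in\{0,\dots,T-1\}$, chosen with probability proportional to its stepsize. Define
$$\mathcal E_T=\lim_{b\to\infty}\mathbb E[\ell(w^{(\tau_T)})-\min\ell]=\tfrac12\mathbb E(W_{\tau_T}-1)^2 .$$
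The equality follows from Theorem 2 and the bound $|w^{(k)}|\le C_T(1+\sum_{j<T}\xi_j)$, which is uniform in $b$.

**Theorem 4 (Logarithmic Rate for a Fixed Batch Size).** *In this setting there are $c,C>0$, depending only on $\alpha$, such that the following hold.*

*(a) Let $T\ge2$. For every batch size $B$, every non-decreasing $(\theta_k)$, and all non-increasing stepsizes with $\gamma_0\le\min\{1,\theta_0/(2\alpha)\}$,*
$$\mathcal E_T\ge\frac{c\,\theta_0^2}{\log^2T}.$$

*(b) For large $T$, the choices $B=\lfloor(\log T)/100\rfloor$, $\gamma_k=T^{-2/3}$ and $\theta_k=1-T^{-2/3}$ give $\mathcal E_T\le C/\log^2T$.*

**Idea.** A batch of size $B$ leaves a drift of order $1/B$ at the minimizer. Away from the minimizer, a gate that points uphill waits for exponentially many iterations in $B$. The best compromise is $B\asymp\log T$.

*Proof.* Since $B\xi$ has a gamma distribution, integration and Stirling's bounds give
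$$\mu:=\mathbb E(\xi-1)^+=\mathbb E(\xi-1)^-=\frac{B^Be^{-B}}{B!},\qquad\frac1{e\sqrt B}\le\mu\le\frac1{\sqrt{2\pi B}}.$$
Evaluating the density of $\xi$ at its mode $(B-1)/B$ shows that it is at most $1/\mu$. On $[1,\infty)$ it is at most $B\mu$.

Ramanujan's inequality, proved by Szegő [13], states that $e^{-B}\sum_{j<B}B^j/j!=\frac12-\vartheta\mu$ with $\frac13\le\vartheta\le\frac12$. The left side is $\mathbb P(\xi>1)$. Therefore $\lambda:=-\mathbb E\operatorname{sgn}(\xi-1)$ satisfies $\frac23\mu\le\lambda\le\mu<0.4$, and $\mu\lambda\ge c/B$. At any $w$,
$$\mathbb Ea=1-w,\qquad|m(w)-2\mu|\le|w-1|,\qquad|\mathbb E\operatorname{sgn}a+\lambda|\le2|w-1|/\mu.\tag{7}$$

*Part (a), large batches.* Suppose $B>4\log T$. With probability at least $\theta_0/4$ we have $\alpha\gamma_0/2<\Phi_0\le\theta_0/2$. Chernoff's bound gives
$$\mathbb P(\xi\ge3)\le e^{-B(2-\log3)}\le T^{-2}.$$
So, independently of $\Phi_0$, all $T$ samples are below $3$ with probability at least $1/2$. On both events every update is rejected by (P2), and $W_k=W_0\ge3$. Thus $\mathcal E_T\ge\theta_0/4$.

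*Part (a), small batches.* Put
$$\delta_k=\mathbb E|W_k-1|,\qquad\Gamma_n=\sum_{k<n}\gamma_k,\qquad\Sigma_n=\sum_{k<n}\gamma_k\delta_k .$$
From (4), (5) and (7),
$$\mathbb E[W_{k+1}-W_k+2\mu\gamma_k(S_{k+1}-S_k)]\ge\gamma_k\big(\mu\lambda\,\mathbb E|S_k|-4\delta_k-4\mu o_k\big).$$
By (P1) and (P2), $\mathbb E|S_k|\ge\theta_0-o_{k-1}$, where $o_{-1}=0$. Summation by parts gives $|\sum_{k<n}\gamma_k(S_{k+1}-S_k)|\le2\gamma_0$. Hence
$$\mathbb EW_n-\mathbb EW_0\ge\mu\lambda\theta_0\Gamma_n-4\Sigma_n-5\mu\sum_{k<n}\gamma_ko_k-4\mu\gamma_0.\tag{8}$$

We bound the last two terms by a multiple of $\Sigma_n$. By (7), the rejection probability at $w$ is at most $0.7+|w-1|/\mu$. Thus
$$\mu o_{k+1}\le0.7\mu o_k+\delta_k+\alpha\mu\gamma_{k+1}.$$
Both $\mathbb Ea^+$ and $\mathbb Ea^-$ are at least $\mu-|w-1|$, so
$$\delta_k+\delta_{k+1}\ge\mathbb E|W_{k+1}-W_k|\ge\gamma_k(\mu-\delta_k).$$
This gives $\mu\gamma_{k+1}\le2\delta_k+\delta_{k+1}$. Multiply the recursion for $o_k$ by $\gamma_{k+1}$ and sum over $k+1<n$ to obtain
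$$0.3\,\mu\sum_{k<n}\gamma_ko_k\le\gamma_0+(1+3\alpha)\Sigma_n .$$
Since $\delta_0=5/2$, we also have $\gamma_0\le\Sigma_n$ for $n\ge1$. Inequality (8) becomes
$$\mathbb EW_n-\mathbb EW_0\ge\mu\lambda\theta_0\Gamma_n-C\Sigma_n,$$
which also holds trivially for $n=0$.

Let $n\le T$ be the last index with $\delta_n\le\delta_0$. Then $\mathbb EW_n-\mathbb EW_0\le\delta_n-\delta_0\le0$, so $\Sigma_n\ge c\theta_0\Gamma_n/B$. For $n\le k<T$, the condition $\gamma_k\le1$ gives
$$5/2<\delta_{k+1}\le\delta_k+\mathbb E|\xi-1|\le\delta_k+1,$$
so $\delta_k\ge1$. Together these show $\Sigma_T\ge c\theta_0\Gamma_T/B$. By Jensen's inequality, $\mathcal E_T\ge c\theta_0^2/B^2$. This proves (a) for $B\le4\log T$.

*Part (b).* For $w>0$, let $p(w)=\mathbb P(\xi>w)$. Then $h=p(1-p)K$, where
$$K(w)=\mathbb E[\xi-w\mid\xi>w]-\mathbb E[w-\xi\mid\xi<w].$$
For a log-concave density, the first conditional expectation is non-increasing and the second is non-decreasing [14]. So $K$ is non-increasing.

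We have $h(1)=\mu\lambda\ge c/B$. At $w=1+2/B$, the density bound on $[1,\infty)$ gives $-\mathbb E\operatorname{sgn}a\le5\mu$. For large $B$, therefore,
$$2h(1+2/B)\le-\frac2B+5\mu\Big(2\mu+\frac2B\Big)\le\frac{-2+5/\pi+10\mu}B\le-\frac cB .$$

Let $J=[1/2,5]$ and $\varrho=e^{-5B}\ge T^{-1/20}$. On $J$ we have $\min\{p,1-p\}\ge\varrho$, as one sees from batches lying entirely above $5$ or entirely below $1/2$. By the monotonicity of $K$,
$$h(w)\operatorname{sgn}(w-1)\le-c\varrho/B\qquad\text{for }w\in J,\ |w-1|\ge2/B.\tag{9}$$

Write $\gamma=T^{-2/3}$, and let $\zeta$ be the first exit time from $J$. Let $\beta_k$ be the probability that $k<\zeta$ and that either $S_k=0$ or $O_{k,1}$ occurs. By (P1) and (P2),
$$\beta_0\le(1+\alpha)\gamma,\qquad\beta_{k+1}\le(1-\varrho)\beta_k+(1+\alpha)\gamma .$$
Hence $\beta_k\le C\gamma/\varrho$.

Every $W_k$ is a convex combination of $W_0$ and the samples. Thus $0<W_k\le\Xi:=\max\{4,\xi_0,\dots,\xi_{T-1}\}$ for $k\le T$. Since $\mathbb Ee^{\xi/2}\le2$, we have $\mathbb E\Xi^4\le C\log^4T$.

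Let $H(x)=\int_0^x\min\{t,1\}\,dt$, and define
$$V_1(w)=H(\mathrm d(w,[3/4,4])),\qquad V_2(w)=H((|w-1|-2/B)^+).$$
On $J$ we have $\mathbb Er^2\le17$. Sum (6) up to $T\wedge\zeta$ and use (9). For either function $V$,
$$\begin{aligned}\mathbb EV(W_{T\wedge\zeta})+\frac{c\varrho\gamma}B\sum_{k<T}\mathbb E[|V'(W_k)|;k<\zeta]&\le\mathbb EV(W_0)+\frac{CT\gamma^2}\varrho+C\gamma\log T\\&\le\mathbb EV(W_0)+CT^{-1/4}.\end{aligned}$$
Since $V_1(W_0)=0$ and $V_1\ge1/32$ outside $J$, this gives $\mathbb P(\zeta\le T)\le CT^{-1/4}$. With $V_2$ it gives
$$\frac1T\sum_{k<T}\mathbb E[|V_2'(W_k)|;k<\zeta]\le\frac{CB}{\varrho\gamma T}\le CT^{-1/4}.$$

On $J$ we have $(w-1)^2\le8/B^2+32|V_2'(w)|$. By Cauchy–Schwarz, the event $\zeta\le T$ contributes at most $CT^{-1/8}\log^2T$ to $\mathcal E_T$. Hence $\mathcal E_T\le C/\log^2T$. □

**Significance.** Plain SGD with $B=1$ and stepsize $T^{-1/2}$ achieves $\mathcal O(T^{-1/2})$ under the same criterion. Under the conditions of (a) with $\theta_0$ fixed, fine-grid `ASkewSGD` needs $\exp(\Omega(\delta^{-1/2}))$ iterations to reach excess loss $\delta$, even if batches cost nothing.

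## 6 Conclusion

On a fine grid, the one-sided velocity constraint of annealed `ASkewSGD` replaces the mean descent direction by half the covariance of its magnitude and its sign. For single-sample logistic regression on nondegenerate $\pm1$ data, this drift removes what the model has learned. In our least-squares example, the best fixed batch size recovers only a logarithmic rate. The $\mathcal O(\Delta)$ loss guarantees of rounding methods therefore do not carry over to this regime.

The results have definite limits. The parameter $\alpha$ is fixed, so we do not treat scalings with $\alpha\gamma$ of order one as $\gamma\to0$. Theorem 1 says nothing about the window $\gamma\asymp\Delta$. Theorems 3 and 4 let the number of bits grow before the number of iterations, and Theorem 4 does not cover batch sizes that change during a run.
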